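# The Complexity of Satisfiability for Fragments of Finite-Valued $\mathcal{ALC}$ with Truth Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fragments of two-valued $\mathcal{ALC}$ that arise from restricting the Boolean operators have been classified with the help of Post's lattice. For three or more truth values, no such catalogue of operator sets is available. We study fragments of $\mathcal{ALC}$ over a finite lattice of truth values that have all truth constants, general axioms, an arbitrary finite set of operators, and at least one quantifier. If the lattice is residuated and roles take their degrees in it, then satisfiability and subsumption are in P or EXPTIME-complete for every such fragment. The same dichotomy holds for crisp roles and for serial crisp roles, provided that the lattice is a chain or that meet or join is among the operators. In all these cases we characterise the tractable fragments and show that tractability is decidable.

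## 1 Introduction

Reasoning with general axioms is EXPTIME-complete in $\mathcal{ALC}$ and tractable in its fragment $\mathcal{EL}$, and many small extensions of $\mathcal{EL}$ are EXPTIME-complete again [1]. Meier and Schneider [15] proposed to locate this border systematically by considering all sets of Boolean operators at once. They later added matching bounds and restrictions on the quantifiers [16], and Meier studied subsumption [14]. A recent survey of such classifications is [5].

Description logics are also used with more than two truth values, in order to represent vague or inconsistent knowledge. Here the border is known for individual logics. Over finite residuated De Morgan lattices, $\mathcal{ALC}$ remains EXPTIME-complete [7]. Fuzzy $\mathcal{EL}$ is tractable under the Gödel semantics [19], but EXPTIME-complete under the Łukasiewicz semantics, already with three values [6].

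The method of [15] does not extend to these logics. It rests on Post's list of all Boolean clones [17], whereas three truth values already give uncountably many clones [20]. Moreover, even the quantifier-free fragments are constraint satisfaction problems over arbitrary finite domains.

This paper classifies the finite-valued fragments without listing operator sets. Throughout, every truth value is available as a constant and the supply of role names is unbounded. With at least one quantifier, we obtain the following results for TBox satisfiability, ontology satisfiability and subsumption.

- For graded roles over **any finite residuated lattice** and **any finite set of operators**, the problems are in P or EXPTIME-complete.
- For crisp roles, serial or not, the same holds if the lattice is a chain or if meet or join is an operator.
- In all these cases it is decidable which alternative applies.
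- For graded roles, one quantifier often causes hardness without any operator. This is so for $\exists$ unless the lattice is a Heyting algebra, and for $\forall$ unless it is a Boolean algebra.

The classification also explains a two-valued phenomenon. The fragment of $\mathcal{ALC}$ with both quantifiers and only negation is EXPTIME-complete [16]. We show that it is in P when all roles are serial, so its hardness is due to individuals without successors.

All upper bounds come from one algorithm and all lower bounds from one reduction. The main work is to show that one of the two always applies. We use the dichotomy theorem of Bulatov and Zhuk [10, 21] and a theorem of Barto and Bulín on absorption [3]. The idea of turning the failure of an algebraic condition into gadgets that can be connected in series is found in work of Bova, Chen and Valeriote [9].

## 2 Preliminaries

**Description Logic.** Let $V$ be a finite lattice with least element $0$ and greatest element $1\neq0$. We write $u\prec u'$ if $u'$ covers $u$. The lattice is *residuated* if it carries a commutative, associative operation $\otimes$ with unit $1$ and an operation $\to$ such that $x\otimes y\le z$ iff $y\le x\to z$. Then $\otimes$ distributes over joins and $x\otimes y\le x\wedge y$. If $\otimes=\wedge$, then $V$ is a Heyting algebra and hence distributive.

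We consider three kinds of roles, each with a set $\Lambda$ of degrees.

- *Graded* roles: $V$ is residuated and $\Lambda=V$.
- *Crisp* roles: $V$ is any finite lattice and $\Lambda=\{0,1\}$. We put $0\otimes v=0$, $\ 0\to v=1$ and $1\otimes v=1\to v=v$.
- *Serial* roles: as for crisp roles, but every element has a successor of degree $1$ in every role.

The first two are the usual many-valued semantics [7, 8].

A *fragment* $F$ consists of $V$, a kind of roles, a finite set $B$ of operators $o\colon V^n\to V$, and a nonempty set $Q\subseteq\{\exists,\forall\}$. Its concepts are given by
$$C::=A\mid v\mid o(C,\dots,C)\mid qr.C,$$
where $A$ is an atomic concept, $v\in V$, $o\in B$, $q\in Q$, and $r$ is a role.

An interpretation has a nonempty domain $\Delta$ and assigns maps $A\colon\Delta\to V$ and $r\colon\Delta^2\to\Lambda$. Constants and operators are evaluated pointwise, and
$$(\exists r.C)(d)=\bigvee_{d'}r(d,d')\otimes C(d'),\qquad(\forall r.C)(d)=\bigwedge_{d'}\big(r(d,d')\to C(d')\big).$$
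An axiom $C\sqsubseteq D$ holds if $C(d)\le D(d)$ for all $d$, and $C\equiv D$ abbreviates two such axioms. A *TBox* is a finite set of axioms. An *ontology* may also contain assertions $C(\mathsf a)=v$ and $r(\mathsf a,\mathsf b)$ about individuals. The latter means that the edge has degree $1$.

For fixed $F$, we study three problems.

- $\mathrm{TSAT}(F)$: does a given TBox have a model?
- $\mathrm{OSAT}(F)$: does a given ontology have a model?
- $\mathrm{SUBS}(F)$: given $\mathcal T$, $C$ and $D$, does every model of the TBox $\mathcal T$ satisfy $C\sqsubseteq D$?

We call $F$ *tractable* if all three are in P, and *hard* if all three are EXPTIME-complete. A TBox is unsatisfiable iff it entails $1\sqsubseteq0$. It fails to entail $C\sqsubseteq D$ iff it is consistent with $C(\mathsf a)=v$ and $D(\mathsf a)=w$ for some $v\not\le w$. So we need only lower bounds for TSAT and upper bounds for OSAT. These bounds also apply to concept satisfiability with respect to TBoxes or ontologies.

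For crisp and serial roles, reversing the order of $V$ exchanges $\exists$ with $\forall$ and $\wedge$ with $\vee$. We refer to this as *duality*.

**Complexity Theory.** Lower bounds refer to logspace reductions. We use that EXPTIME equals alternating polynomial space [12]. Since P $\ne$ EXPTIME, no fragment is both tractable and hard.

**Operators and polymorphisms.** Let $\Gamma$ consist of the order $\le$, all singletons $\{v\}$, and the graphs of the operators in $B$. A relation is *pp-definable* from a set of relations if it can be obtained from them using equality, conjunction and existential quantification.

An operation *preserves* a relation if the relation is closed under its componentwise application. A *polymorphism* is an operation that preserves $\Gamma$. Equivalently, it is monotone, is idempotent, and commutes with every operator in $B$.

An operation $f$ of arity at least 2 *ignores* $w$ if
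$$f(v,\dots,v,w,v,\dots,v)=v$$
for all $v$ and all positions of $w$. It is a *near-unanimity operation* if it ignores every $w$. It is *strict* if its value is $0$ whenever some argument is $0$. For example, $\wedge$ is strict and ignores $1$. We write $f\star g$ for $f(g(\dots),\dots,g(\dots))$ with pairwise distinct variables.

A relation is *$k$-decomposable* if it is the conjunction of its projections to at most $k$ positions.

We use four published facts. In them, $\Gamma'\supseteq\Gamma$ is a finite set of relations on $V$, and $\mathrm{CSP}(\Gamma')$ is the satisfiability problem for conjunctions of $\Gamma'$-constraints.

**(F1)** [13, 11] A nonempty relation is pp-definable from $\Gamma'$ iff it is preserved by all operations that preserve $\Gamma'$, and this is decidable. In particular, the set of $n$-ary operations preserving $\Gamma'$, viewed as a relation of arity $|V|^n$, is pp-definable from $\Gamma'$.

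**(F2)** [10, 21], in the formulation of [11]. $\mathrm{CSP}(\Gamma')$ is in P unless there are $S\subseteq V$ and a surjection $S\to\{0,1\}$ under which the preimage of every Boolean relation is pp-definable from $\Gamma'$.

**(F3)** [2] A relation preserved by a near-unanimity operation of arity $k+1$ is $k$-decomposable.

**(F4)** [3] Let $N\subseteq V$ be nonempty and preserved by all polymorphisms. Suppose there are ternary polymorphisms $h_1,\dots,h_k$ with $h_i(N,V,N)\subseteq N$ and
$$h_1(x,x,y)=x,\qquad h_i(x,y,y)=h_{i+1}(x,x,y),\qquad h_k(x,y,y)=y.$$
Then $N$ is *absorbing*: some polymorphism of arity at least 2 takes a value in $N$ whenever at most one argument lies outside $N$.

**Auxiliary results.** We first describe what a role can compute from the values at its successors. Let $\emptyset\ne R\subseteq V^n$ and $\bar q\in Q^n$. A set $W\subseteq\Lambda\times R$ *yields* the tuple $x$ with
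$$x_i=\bigvee_{(\rho,t)\in W}\rho\otimes t_i\ \text{ if }q_i=\exists,\qquad x_i=\bigwedge_{(\rho,t)\in W}(\rho\to t_i)\ \text{ if }q_i=\forall.$$
For serial roles we require $W$ to contain a pair with $\rho=1$.

Let $\bar q[R]$ be the set of all tuples so yielded. We write $\exists[R]$ or $\forall[R]$ if all $q_i$ are equal. This operation is monotone, commutes with projections, and satisfies $R\subseteq\bar q[R]$.

A relation is *definable* if it can be obtained from $\Gamma$ by repeatedly applying pp-definitions and the operations $\bar q[\cdot]$.

**Lemma 1.** *For every nonempty definable $R$ and every tuple $\bar A$ of atomic concepts of the same arity, there is a TBox $R(\bar A)$, all of whose other symbols are fresh, with the following properties.*

1. *In each of its models, $\bar A(d)\in R$ for all $d$.*
2. *Every infinite interpretation with $\bar A(d)\in R$ for all $d$ becomes a model under a suitable interpretation of the fresh symbols.*

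*Proof.* We use induction on the definition of $R$. Equality and the relations of $\Gamma$ are expressed by axioms. Conjunction corresponds to the union of TBoxes, and a quantified variable to a fresh atomic concept.

For $R=\bar q[S]$, take $S(\bar A')$ together with the axioms $A_i\equiv q_ir.A_i'$, where $\bar A'$ and $r$ are fresh. Property 1 is immediate. For Property 2, interpret $\bar A'$ by tuples of $S$ so that each of them occurs infinitely often. For each element $d$, choose a set $W$ that yields $\bar A(d)$. For each $(\rho,t)\in W$, give $d$ an $r$-edge of degree $\rho$ to a separate element carrying $t$. ∎

Next we adapt type elimination [18]. By naming subconcepts, we may assume that an ontology consists of

- *local axioms*, which apply relations of $\Gamma$ to atomic concepts,
- *definitions* $A\equiv qr.A'$, and
- assertions $A(\mathsf a)=v$ and $r(\mathsf a,\mathsf b)$.

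Roles that occur in no definition can be discarded. For each other role $r$, let $\bar A_r$, $\bar q_r$ and $\bar A'_r$ list the components of its definitions.

Let $T_0$ be the set of *types*, that is, assignments of values to the atomic concepts that satisfy the local axioms. Put
$$T_{i+1}=\big\{t\in T_0\ \big|\ t(\bar A_r)\in\bar q_r[T_i(\bar A'_r)]\text{ for all }r\big\},$$
where $T_i(\bar A'_r)=\{t(\bar A'_r)\mid t\in T_i\}$, and put $T_{i+1}=\emptyset$ if $T_i=\emptyset$. This sequence decreases to a limit $T_\infty$.

**Lemma 2.** *The ontology is satisfiable iff $T_\infty\neq\emptyset$ and the individuals can be given types $t_{\mathsf a}\in T_\infty$ such that*

- *the concept assertions hold, and*
- *for each assertion $r(\mathsf a,\mathsf b)$ and definition $A\equiv qr.A'$, we have $t_{\mathsf b}(A')\le t_{\mathsf a}(A)$ if $q=\exists$, and $t_{\mathsf b}(A')\ge t_{\mathsf a}(A)$ if $q=\forall$.*

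*Consequently, $\mathrm{OSAT}(F)$ is in* EXPTIME *for every fragment $F$.*

*Proof.* By induction, the types realised in a model belong to every $T_i$. So the condition is necessary.

Conversely, take the individuals and $|\Lambda|$ copies of each type in $T_\infty$ as the domain. For an element of type $t$ and a role $r$, choose a set that yields $t(\bar A_r)$ and realise it by edges to the copies. Then add the asserted edges. By the inequalities, this changes no value of a quantified concept.

To test whether $x\in\bar q[S]$, it suffices to try the set of all $(\rho,t)\in\Lambda\times S$ with $\rho\otimes t_i\le x_i$ at the existential positions and $\rho\to t_i\ge x_i$ at the universal ones. Hence $T_\infty$ can be computed, and all choices of the $t_{\mathsf a}$ tried, in exponential time. ∎

Tractability will depend on how upper bounds on the components of a relation interact. A tuple $u\in V^n$ is *met* in $R\subseteq V^n$ if some $t\in R$ satisfies $t\le u$. A *conflict* of $R$ is a maximal tuple that is not met. Its *size* is the number of its entries different from $1$. Every tuple that is not met lies below a conflict. So if all conflicts have size at most $\ell$, then at most $\ell$ of the bounds in such a tuple are already unsatisfiable together.

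A *fork* is a relation
$$\{(u,u'),\ (u',u),\ (u',u')\}\qquad\text{with }u\prec u'.$$
It is the clause $x\vee y$ on a two-element interval.

**Lemma 3.** *Let $\emptyset\ne R\subseteq V^n$.*

1. *If $R$ has a conflict of size at least $|V|$, then a fork is pp-definable from $\Gamma\cup\{R\}$.*
2. *If $R$ is preserved by a monotone $k$-ary operation that ignores $1$, then its conflicts have size less than $k$.*
3. *If all conflicts of all relations pp-definable from $\Gamma\cup\{R\}$ have size at most $\ell$, then $\exists[R]$ is $(1+\ell|V|^2)$-decomposable.*

*Proof.* (1) The conflict has two equal entries $u\ne1$. Choose $u'\succ u$. Consider the pairs in $\{u,u'\}^2$ whose substitution for these two entries gives a tuple that is met. They form a pp-definable relation, which is a fork by maximality of the conflict.

(2) Let $f$ be the operation, and suppose that $u$ is a conflict with $u_1,\dots,u_k\neq1$. By maximality, for each $i\le k$ some $t^i\in R$ is below $u$ at all positions except $i$. Then $f(t^1,\dots,t^k)\in R$ is below $u$, a contradiction.

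(3) Let $x\notin\exists[R]$, and let $W$ consist of all $(\rho,t)\in\Lambda\times R$ with $\rho\otimes t\le x$, that is, with $t\le\rho\to x$. There are two possibilities. Either $\bigvee_W\rho\otimes t_i<x_i$ for some $i$, or roles are serial and $W$ has no pair with $\rho=1$. In the second case let $i$ be arbitrary.

For each $(\rho,w)\in\Lambda\times V$ such that $\rho\to x$ is not met in $\{t\in R\mid t_i=w\}$, select at most $\ell$ positions responsible for this. Let $I$ consist of $i$ and all selected positions. If we require $\rho\otimes t\le x$ only on $I$, no new pair $(\rho,t_i)$ becomes possible. Hence the restriction of $x$ to $I$ is not in the projection of $\exists[R]$ to $I$. ∎

## 3 Complexity Results for TSAT, OSAT and SUBS

**Main results.** We begin with graded roles.

**Theorem 4.** *Let $F$ be a fragment with graded roles over a finite residuated lattice $V$.*

1. *If $Q=\{\exists\}$, then $F$ is tractable if no fork is definable, and hard otherwise. A fork is always definable if $\otimes\neq\wedge$.*
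2. *If $Q=\{\exists\}$, and $V$ is a chain or $\wedge\in B$, then $F$ is tractable iff $\otimes=\wedge$ and every operator in $B$ commutes with $\wedge$.*
3. *If $Q=\{\forall\}$, then $F$ is hard unless $V$ is a Boolean algebra with $\otimes=\wedge$. In that case $F$ has the same complexity as the fragment with $Q=\{\exists\}$ and the operators $\neg o(\neg x_1,\dots,\neg x_n)$ for $o\in B$.*
4. *If $Q=\{\exists,\forall\}$, then $F$ is hard.*

**Theorem 5.** *Let $F$ be a fragment with crisp or serial roles that falls under a row of the following table. Then $F$ is tractable if the condition in that row holds, and hard otherwise.*

| | Assumption | Quantifiers | Roles | Condition |
|---|---|---|---|---|
| 1 | $V$ is a chain | $Q=\{\exists\}$ | serial | some polymorphism ignores $1$ |
| 2 | $V$ is a chain | $Q=\{\exists\}$ | crisp | some strict polymorphism ignores $1$ |
| 3 | $V$ is a chain | $Q=\{\exists,\forall\}$ | serial | there is a near-unanimity polymorphism |
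| 4 | $\wedge\in B$ | $Q=\{\exists\}$ | either | $V$ is distributive and $\wedge$ is a polymorphism |
| 5 | $\vee\in B$ | $\exists\in Q$ | either | never tractable |
| 6 | none | $Q=\{\exists,\forall\}$ | crisp | never tractable |

Both theorems follow from Lemmas 8–16 below and are assembled at the end of this section. Together with duality, they give the dichotomy.

**Corollary 6.** *Let $F$ be a fragment such that roles are graded, or $V$ is a chain, or $B$ contains $\wedge$ or $\vee$. Then $F$ is tractable or hard. Given $F$, one can decide which is the case.*

**Corollary 7.** *Let $V=\{0,1\}$ and $Q=\{\exists,\forall\}$, and let roles be serial. Then $F$ is tractable if every operator in $B$ depends on at most one argument, and hard otherwise.*

Theorem 4(2) places the tractability of Gödel $\mathcal{EL}$ [19] at the exact border. On a finite chain, the operators that commute with $\wedge$ are the minima of monotone unary functions. These can be added to $\mathcal{EL}$, and every other operator makes it hard. Row 4 shows that $\mathcal{EL}$ with truth constants and crisp roles is tractable precisely over distributive lattices.

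Theorem 4(1) should be compared with the hardness of Łukasiewicz $\mathcal{EL}$ [6]. Our bound covers every non-idempotent finite residuated lattice and needs no conjunction. It does use truth constants, so it does not imply the result of [6].

Some tractable fragments are not variants of $\mathcal{EL}$. On the chain $0<\frac12<1$, let the only operator fix $0$ and exchange $\frac12$ and $1$. It commutes with the strict ternary operation that returns the median of nonzero arguments. This fragment with $\exists$ is therefore tractable for crisp roles, although its operator is not monotone. For graded roles it is hard.

### Proofs of the main results

We start with the upper bounds.

**Lemma 8.** *Suppose that the conflicts of definable relations have bounded size. If $Q=\{\exists\}$, or if some near-unanimity operation preserves all definable relations, then $F$ is tractable.*

*Proof.* By Lemma 3(3) or (F3), there is $k$ such that $\bar q[R]$ is $k$-decomposable for all nonempty definable $R$. Let $\Gamma'$ consist of $\Gamma$ and all definable relations of arity at most $k$. This set is finite.

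We claim that $\mathrm{CSP}(\Gamma')$ is in P. Otherwise take $S$ and the surjection from (F2). Let $s$ be a minimal element of $S$. We may assume that it is mapped to $0$. In the preimage of the clause $x_1\vee\dots\vee x_n$, the tuple $(s,\dots,s)$ is not met, but any $n-1$ of its bounds can be satisfied. This gives conflicts of every size $n$, contrary to the assumption.

We now carry out type elimination without listing types. By induction, each $T_i$ is definable. By decomposability, $T_{i+1}$ is the solution set of the local axioms together with the constraints
$$t(\bar A_r|_I)\in(\bar q_r|_I)\big[T_i(\bar A'_r|_I)\big],$$
one for each role $r$ and each set $I$ of at most $k$ positions. This is an instance of $\mathrm{CSP}(\Gamma')$ of polynomial size.

Each relation $T_i(\bar A'_r|_I)$ is computed by at most $|V|^k$ satisfiability tests on the instance for $T_i$. The constraint relations only shrink as $i$ grows, so they stabilise after polynomially many rounds. Finally, the condition of Lemma 2 is one more instance of $\mathrm{CSP}(\Gamma')$, with a copy of the instance for $T_\infty$ for each individual. ∎

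**Lemma 9.** *$F$ is tractable whenever the condition of Theorem 4(2), or of one of Rows 1–4 of Theorem 5, is satisfied.*

*Proof.* By Lemmas 3(2) and 8, it suffices to show that the polymorphism in the condition preserves all definable relations. Preservation is inherited by pp-definitions, so only the operations $\bar q[\cdot]$ need attention.

In Theorem 4(2) and Row 4, the lattice is distributive and $\rho\otimes v=\rho\wedge v$ for $\rho\in\Lambda$. If $\wedge$ preserves $R$, then it preserves $\exists[R]$, because
$$\bigvee_i(\rho_i\wedge s^i)\ \wedge\ \bigvee_j(\sigma_j\wedge t^j)=\bigvee_{i,j}(\rho_i\wedge\sigma_j)\wedge(s^i\wedge t^j).$$

Now let $V$ be a chain. For serial roles, $x\in\bar q[R]$ iff for each $i$ there is $t\in R$ with $t_i=x_i$ that is below $x$ at the existential positions and above $x$ at the universal ones. This is a pp-definition from $R$ and $\le$, which settles Rows 1 and 3.

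For crisp roles, $\exists[R]$ is the relation just described together with the tuple $(0,\dots,0)$. A strict operation that preserves a relation still preserves it when this tuple is added. This settles Row 2. ∎

All lower bounds use the following gadget. A *switch* consists of a definable relation $G\subseteq V^3$, a quantifier $q\in Q$, sets $N,U\subseteq V$, and comparable values $a\in U$ and $c\notin U$, subject to three conditions.

**(S1)** $G$ contains triples $(b_1,a,a)$, $(b_2,c,c)$ and $(b_3,a,c)$. If $q=\exists$, then $N$ is downward closed and contains $b_1\vee b_2$. If $q=\forall$, then $N$ is upward closed and contains $b_1\wedge b_2$.

**(S2)** If $(b,x,y)\in G$, $b\in N$ and $x\in U$, then $y\in U$.

**(S3)** In any interpretation, suppose that $X$ takes only values between $a$ and $c$ and that $(qr.X)(d)\in U$. Then there is $d'$ with $X(d')\in U$ such that, for every atomic concept $Y$,
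$$Y(d')\in U\Rightarrow(qr.Y)(d)\in U\qquad\text{and}\qquad(qr.Y)(d)\in N\Rightarrow Y(d')\in N.$$

Thus $G$ conducts membership in $U$ from $x$ to $y$ as long as the control value $b$ is in $N$. Condition (S3) lets these signals travel along roles.

**Lemma 10.** *If $F$ has a switch, then $F$ is hard.*

*Proof.* If $q=\exists$, put $\mathit{on}=b_1\vee b_2$ and $\mathit{off}=1$, and close $G$ upward in its first position. If $q=\forall$, put $\mathit{on}=b_1\wedge b_2$ and $\mathit{off}=0$, and close $G$ downward in that position. The new relation is definable, still satisfies (S2), and contains
$$(\mathit{on},a,a),\quad(\mathit{on},c,c),\quad(\mathit{off},a,a),\quad(\mathit{off},c,c),\quad(\mathit{off},a,c).$$

*The source problem.* A *game* has a finite set of bits, a start set $s_0$ of bits, and rules $(\pi,\varepsilon_1,\dots,\varepsilon_k)$ with $k\ge0$. Here $\pi$ is a nonempty set of bits, and each *effect* $\varepsilon_i$ is a partial map from bits to $\{\mathit{on},\mathit{off}\}$. For a set $s$ of bits, $\varepsilon(s)$ arises by adding the bits mapped to $\mathit{on}$ and removing those mapped to $\mathit{off}$. The *winning* sets are defined inductively: $s$ is winning if, for some rule, $\pi\subseteq s$ and all $\varepsilon_i(s)$ are winning.

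It is EXPTIME-hard to decide whether $s_0$ is winning. Indeed, consider an alternating polynomial-space machine. Use a bit for each pair of a state and a head position, and a bit for each pair of a cell and a symbol. Each $\pi$ tests the state, the head position and the scanned symbol. An existential state has one rule per transition, a universal state has one rule listing all transitions, and an accepting state has a rule without effects. A configuration is then winning iff it is accepting.

*The TBox.* We use atomic concepts $X$, $Y$ and $A_p$ for each bit $p$, and we require $X$ to lie between $a$ and $c$. For each rule with $\pi=\{p_1,\dots,p_l\}$, take concepts $Z_0,\dots,Z_{l+k}$, where $Z_0=X$, $Z_{l+k}=Y$ and the others are fresh. We link consecutive concepts as follows.

- For $1\le i\le l$, add the TBox $G(A_{p_i},Z_{i-1},Z_i)$ from Lemma 1.
- For $1\le i\le k$, take a fresh role $r$ and add
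$$Z_{l+i-1}\equiv qr.X,\qquad Z_{l+i}\equiv qr.Y,\qquad A_p^{\,i}\equiv qr.A_p\ \text{ for all }p.$$
Here $A_p^{\,i}$ is the constant $\varepsilon_i(p)$ if this is defined, and $A_p$ otherwise.

Finally, take a fresh role $r_0$. Add $a\equiv qr_0.X$ and $c\equiv qr_0.Y$. Add $\mathit{on}\equiv qr_0.A_p$ for $p\in s_0$, and $\mathit{off}\equiv qr_0.A_p$ for $p\notin s_0$.

**Claim.** The TBox is satisfiable iff $s_0$ is not winning.

"$\Rightarrow$": Fix a model. Say that $d$ *respects* $s$ if $A_p(d)\in N$ for all $p\in s$. We show by induction on the winning sets that if $d$ respects a winning set $s$ and $X(d)\in U$, then $Y(d)\in U$.

Take the rule that makes $s$ winning. By (S2), membership in $U$ passes from $Z_0(d)$ to $Z_l(d)$. Suppose that $Z_{l+i-1}(d)\in U$. Then (S3) gives an element $d'$ with $X(d')\in U$ that respects $\varepsilon_i(s)$. By induction $Y(d')\in U$, and so $Z_{l+i}(d)\in U$ by (S3). After $k$ such steps we have $Y(d)\in U$.

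If $s_0$ were winning, the same step applied to $r_0$ would give $c\in U$, which is false.

"$\Leftarrow$": Take as elements all triples $(s,a,a)$ and $(s,c,c)$, and all triples $(s,a,c)$ with $s$ not winning. At $(s,x,y)$ put $X=x$ and $Y=y$. Let $A_p$ be $\mathit{on}$ if $p\in s$, and $\mathit{off}$ otherwise.

If $x=y$, give all $Z_i$ this value. Otherwise $s$ is not winning, so every rule has a link with $p_i\notin s$ or with $\varepsilon_i(s)$ not winning. Choose such a link, and assign $a$ to the concepts before it and $c$ to those after it. All constraints $G$ are then satisfied.

In the role belonging to $\varepsilon_i$, give the element a single edge, of degree $1$, to $(\varepsilon_i(s),Z_{l+i-1},Z_{l+i})$. This triple is an element by the choice of the link. In $r_0$, give it a single edge of degree $1$ to $(s_0,a,c)$. All the displayed axioms and the axioms for $r_0$ now hold. Taking infinitely many disjoint copies and applying Lemma 1 gives a model.

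This proves the claim and the lower bound. The upper bound is Lemma 2. ∎

A *disjunction* on $c\prec a$ is a relation $G\subseteq\{c,a\}^3$ that contains $(c,a,a)$, $(c,c,c)$ and $(a,a,c)$, but not $(c,a,c)$.

**Lemma 11.** *Let $\exists\in Q$, and suppose that a disjunction on $c\prec a$ is definable. If roles are graded, suppose also that $a$ is join-irreducible. Then $F$ is hard.*

*Proof.* Put $U=\{v\mid v\ge a\}$ and $N=V\setminus U$. Conditions (S1) and (S2) are immediate.

In (S3), the value $(\exists r.X)(d)$ is a join of terms that are at most $a$. By our assumptions, one term $r(d,d')\otimes X(d')$ equals $a$. Then $X(d')=a$ and $r(d,d')\otimes a=a$. Hence $Y(d')\ge a$ implies $(\exists r.Y)(d)\ge a$. The implication for $N$ is the contrapositive of this. ∎

**Lemma 12.** *Let roles be graded and $\exists\in Q$.*

1. *If $\otimes\ne\wedge$, then a fork is definable and $F$ is hard.*
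2. *If $\otimes=\wedge$ and a fork is definable, then $F$ is hard.*

*Proof.* (1) If all elements were idempotent, we would have $x\wedge y=(x\wedge y)\otimes(x\wedge y)\le x\otimes y$ for all $x,y$. So there is a minimal $a$ with $a\otimes a\ne a$.

Let $c$ be the join of all elements strictly below $a$. As a join of idempotents, $c$ is idempotent. Hence $c\prec a$ and $a$ is join-irreducible. Moreover $a\otimes a=c$, and $\rho\otimes c=c$ for all $\rho\ge c$.

Let $L=\{\rho\ge a\mid\rho\otimes a=c\}$. For every $\rho$, the graph of $v\mapsto\rho\otimes v$ equals $\exists[\{(1,\rho)\}]$. Therefore the relations
$$R=\{(a,t_2,t_3)\mid\rho\otimes t_2\le\rho\otimes t_3\text{ for all }\rho\in L\},\qquad G=\exists[R]\cap\{c,a\}^3$$
are definable. The relation $R$ contains $(a,a,c)$ and $(a,1,1)$. Multiplying the latter by $a$ and by $c$ gives $(c,a,a)$ and $(c,c,c)$.

Suppose that some set yields $(c,a,c)$. Since $a$ is join-irreducible, it contains a pair $(\rho,t)$ with $\rho\otimes t_2=a$, and so $\rho\ge a$. The first component gives $\rho\otimes a\le c$, so $\rho\in L$. But then $\rho\otimes t_3\ge a$, which contradicts the third component.

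Thus $G$ is a disjunction and Lemma 11 applies. Fixing the middle position of $G$ to $a$ and closing upward within $\{c,a\}$ gives a fork.

(2) Let $S$ be a definable fork on $u\prec u'$. Choose $a$ minimal with $a\le u'$ and $a\not\le u$. Then $c=a\wedge u$ is the greatest element strictly below $a$, so $a$ is join-irreducible. Put
$$G=\exists\big[\{(t_1,1,t_3)\mid(t_1,t_3)\in S\}\big]\cap\{c,a\}^3.$$
Degree $a$ gives $(c,a,a)$ and $(a,a,c)$, and degree $c$ gives $(c,c,c)$. If the middle component is $a$, then some pair has degree $a$. One of its entries $t_1,t_3$ is $u'\ge a$, so one of the outer components is $a$. Hence $G$ is a disjunction. ∎

**Lemma 13.** *Let roles be graded and $\forall\in Q$. Unless $V$ is a Boolean algebra with $\otimes=\wedge$, the fragment $F$ is hard.*

*Proof.* Write $\neg x=x\to0$. If $x\vee\neg x=1$ for all $x$, then $x=x\otimes(x\vee\neg x)=x\otimes x$. In that case $\otimes=\wedge$ and $V$ is Boolean. So there are $x_0$ and $p\prec1$ with $x_0\vee\neg x_0\le p$.

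Let $D=\{\rho\mid\rho\not\le p\}$. For $\rho,\sigma\in D$ we have
$$1=(\rho\vee p)\otimes(\sigma\vee p)\le(\rho\otimes\sigma)\vee p,$$
so $D$ is closed under $\otimes$. Hence $D$ has a least element $e$, and $e\otimes e=e$. We use two consequences.

- If a meet is at most $p$, then so is one of its terms.
- $\rho\to p$ equals $p$ for $\rho\in D$, and equals $1$ otherwise.

We build a switch with $q=\forall$, $a=p$, $c=1$, $U=\{v\mid v\le p\}$ and $N=\{v\mid v\ge e\otimes w\}$, for a suitable $w$.

Condition (S3) holds for every $w$. Indeed, let $X$ have values in $\{p,1\}$ and let $(\forall r.X)(d)\le p$. Then some $d'$ has $X(d')=p$ and $\rho=r(d,d')\in D$. If $Y(d')\le p$, then $(\forall r.Y)(d)\le\rho\to p=p$. If $(\forall r.Y)(d)\ge e\otimes w$, then $Y(d')\ge\rho\otimes e\otimes w=e\otimes w$.

*Case 1: $\rho_0\to z=p$ for some $\rho_0\le p$ and some $z$.* Take $w=1$, so that $N=D$. The set $M=\{\sigma\to z\mid\sigma\in V\}$ contains $z$, $p$ and $1$. For every $\rho$, the graph of $v\mapsto(\rho\to v)$ on $M$ equals $\forall[\{(z,\rho\to z)\}]$. Hence
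$$R=\{(p,t_2,t_3)\mid t_2,t_3\in M\text{ and }(\rho\to t_3)\le(\rho\to t_2)\text{ for all }\rho\le p\}$$
is definable. It contains $(p,p,1)$ and $(p,z,z)$.

Put $G=\forall[R]$. This relation contains $(p,p,1)$. It also contains $(1,p,p)$, obtained from $(p,z,z)$ with degree $\rho_0$, and $(1,1,1)$, obtained from the empty set. So (S1) holds.

For (S2), let $(b,x,y)\in G$ with $b\in D$ and $x\le p$. Some pair $(\rho,t)$ in a set yielding this triple has $\rho\to t_2\le p$. Since $b\le\rho\to p$, we have $\rho\le p$. Therefore $y\le(\rho\to t_3)\le(\rho\to t_2)\le p$.

*Case 2: there are no such $\rho_0$ and $z$.* Take $w=p$, and let
$$S=\{(y_1,y_2)\in\forall[V\times\{p\}]\mid y_1\le p\}.$$
This relation contains $(p,p)$. It also contains $(\neg x_0,1)$, obtained from $(0,p)$ with degree $x_0$.

We claim that $(y_1,y_2)\in S$ and $y_1\ge e\otimes p$ imply $y_2\le p$. Some pair $(\sigma,t)$ in a set yielding $(y_1,y_2)$ satisfies $e\otimes p\le(\sigma\to t_1)\le p$. Applying $e\to\cdot$ gives
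$$p\le\big((e\otimes\sigma)\to t_1\big)\le(e\to p)=p.$$
By the case assumption, $e\otimes\sigma\not\le p$. So $\sigma\in D$ and $y_2\le(\sigma\to p)=p$, as claimed.

Put $G=\forall[\{(t_1,p,t_3)\mid(t_1,t_3)\in S\}]$. It contains $(p,p,p)$, $(1,1,1)$ and $(\neg x_0,p,1)$, so (S1) holds.

For (S2), let $(b,x,y)\in G$ with $b\ge e\otimes p$ and $x\le p$. Some pair $(\rho,t)$ in a set yielding this triple has $\rho\in D$. Then $t_1\ge\rho\otimes b\ge e\otimes p$. The claim gives $t_3\le p$, and so $y\le(\rho\to p)=p$. ∎

**Lemma 14.** *Let $\wedge\in B$ and $\exists\in Q$.*

1. *If no fork is definable, then $\wedge$ preserves all definable relations. If in addition roles are crisp or serial, then $V$ is distributive.*
2. *If a fork is definable and roles are crisp or serial, then $F$ is hard.*

*Proof.* (1) Let $R$ be definable, and consider the binary operations that preserve $\Gamma\cup\{R\}$. On a pair $u\prec u'$, each of them acts as a projection or as $\wedge$. It cannot act as $\vee$, because it commutes with $\wedge$. Choose such an operation $g$ that acts as $\wedge$ on as many covering pairs as possible.

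Suppose that $g$ is a projection on $u\prec u'$. As $h$ ranges over our operations, the pairs $(h(u,u'),h(u',u))$ form a definable relation by (F1). It contains $(u,u')$ and $(u',u)$. It must also contain $(u,u)$, since otherwise its upward closure within $\{u,u'\}$ would be a fork. So some $h$ acts as $\wedge$ on this pair. Then $h(g(x,y),g(y,x))$ acts as $\wedge$ on this pair and wherever $g$ does, contradicting the choice of $g$.

Thus $g$ acts as $\wedge$ on all covering pairs. If $g(x,1)>x$, choose $x'$ with $x\prec x'\le g(x,1)$. Then $g(x,x')=g(x,1)\wedge g(x',x')=x'$, a contradiction. Hence $g(x,1)=x$, and likewise $g(1,y)=y$. It follows that $g(x,y)=g(x,1)\wedge g(1,y)=x\wedge y$. So $\wedge$ preserves $R$.

For distributivity, fix $x,y,z$ and let $R=\{(t,x\wedge t)\mid t\in V\}$. The relation $\exists[R]$ contains $(x,x)$ and $(y\vee z,\,(x\wedge y)\vee(x\wedge z))$. So it contains their meet
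$$\big(x\wedge(y\vee z),\ (x\wedge y)\vee(x\wedge z)\big).$$
This pair is a join of pairs $(t,x\wedge t)$ with $t\le x$, so its two components are equal.

(2) Let the fork be on $c\prec a$. Together with the constraint $x\wedge y=c$, it defines negation on $\{c,a\}$. Negation and $\wedge$ define a disjunction, and Lemma 11 applies. ∎

It remains to treat chains. There we use switches with $q=\exists$, $N=\{v\mid v\le m\}$ and $U=\{v\mid v>m'\}$. For crisp and serial roles, (S3) always holds: take a successor at which the maximum is attained. The same choice works for graded roles if $\otimes=\wedge$ and $m\le m'$, because the degree of that edge exceeds $m'$.

**Lemma 15.** *Let $V$ be a chain and $\exists\in Q$. Then $F$ is hard in each of the following cases.*

1. *Roles are graded, $\otimes=\wedge$, and $\wedge$ is not a polymorphism.*
2. *Roles are crisp, and some polymorphism ignores $1$, but no strict polymorphism does.*

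*Proof.* We first find a definable $S\subseteq V^2$ in which $(m,1)$ and $(1,m')$ are met but $(m,m')$ is not. We will have $m\le m'$ in Case 1 and $m'=0$ in Case 2.

In Case 1, take $R\in\Gamma$ and $s,t\in R$ with $w=s\wedge t\notin R$. On $\{x\in R\mid x\ge w\}$, the bounds $x_i\le w_i$ are jointly unsatisfiable. Each single bound is satisfied by $s$ or by $t$. So a minimal unsatisfiable set of bounds has at least two members. Select two of them, impose the others, and project to the two selected positions, ordered so that $m\le m'$.

In Case 2, let $n$ be the arity of a polymorphism that ignores $1$. Consider the relation of all $n$-ary polymorphisms $f$, with two kinds of bounds:
$$f(v,\dots,v,1,v,\dots,v)\le v,\qquad\quad f(\bar x)\le0\ \text{ for }\bar x\text{ containing }0.$$
By monotonicity and idempotence, a solution would be strict and would ignore $1$. So the bounds are jointly unsatisfiable. Those of the first kind are jointly satisfiable, and each single bound of the second kind is satisfied by a projection. A minimal unsatisfiable set therefore contains a bound of the second kind and one further bound. Impose its other members and project as before, with $m'=0$.

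In both cases we may close $S$ upward, so that it contains $(m,1)$ and $(1,m')$. Put
$$G=\exists\big[\{(t_1,1,t_3)\mid(t_1,t_3)\in S\}\big],\qquad a=1,\qquad c=m'.$$
Note that $m'\ne1$ and $m'\in\Lambda$. The relation $G$ contains $(m,1,1)$ and $(1,1,m')$. It also contains $(m\wedge m',m',m')$, obtained with degree $m'$. So (S1) holds.

For (S2), let $(b,x,y)\in G$ with $b\le m$ and $x>m'$. Some pair $(\rho,t)$ in a set yielding this triple has $\rho>m'$. In both cases, $\rho\otimes t_1\le m$ forces $t_1\le m$. Therefore $t_3>m'$, and so $y>m'$. ∎

The ternary relation in the next proof comes from the study of Jónsson absorption [3, 4]. The order on $V$ lets us turn it into a switch.

**Lemma 16.** *Let $V$ be a chain, let $\exists\in Q$, and let roles be crisp or serial. If no polymorphism ignores $1$, then $F$ is hard.*

*Proof.* Every set $\{v\mid v\le m\}$ is preserved by all polymorphisms. Suppose all these sets were absorbing. The $\star$-product of witnessing polymorphisms would then witness this for all of them at once. By monotonicity and idempotence, it would ignore $1$. So we can fix $m$ such that $N=\{v\mid v\le m\}$ is not absorbing.

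Let $H$ be the set of ternary polymorphisms $h$ with $h(m,1,m)\le m$. By monotonicity, each of them satisfies $h(N,V,N)\subseteq N$.

For tuples $s,t$ of equal length, let $\langle s,t\rangle$ be the set of all $g(s,t)$ with $g$ a binary polymorphism. Make it a directed graph with the edges
$$h(s,s,t)\longrightarrow h(s,t,t)\qquad(h\in H).$$
Call $(s,t)$ *linked* if $t$ is reachable from $s$ in this graph.

If the pairs $(s_i,t_i)$ run through all of $V^2$, then a path from $s$ to $t$ provides the polymorphisms required in (F4). So unlinked pairs exist. Choose one with $|\langle s,t\rangle|$ minimal.

Let $p=g(s,t)$ be a vertex. The graphs of $(p,t)$ and of $(s,p)$ are subgraphs of the graph of $(s,t)$. To see this, replace $h\in H$ by
$$h(g(x,z),g(y,z),z)\qquad\text{and}\qquad h(x,g(x,y),g(x,z)),$$
respectively. Both operations belong to $H$ and produce the required edges.

Since $s\ne t$, there is a position $i$ such that $a=s_i$ and $c=t_i$ differ. Every vertex $p$ has $p_i$ between $a$ and $c$. We obtain two facts.

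- If $p_i\ne a$, then $s\notin\langle p,t\rangle$, because the $i$-th entries in that set lie between $p_i$ and $c$. By minimality $(p,t)$ is linked, so $t$ is reachable from $p$.
- If $p_i\ne c$, then in the same way $p$ is reachable from $s$.

As $(s,t)$ is not linked, there is no edge $p\to p'$ with $p_i\ne c$ and $p'_i\ne a$.

Now let
$$G=\big\{\big(h(m,1,m),\ h(a,a,c),\ h(a,c,c)\big)\ \big|\ h\text{ a ternary polymorphism}\big\}.$$
By (F1), $G$ is definable. The three projections show that it contains $(m,a,a)$, $(1,a,c)$ and $(m,c,c)$. By the previous paragraph, every $(b,x,y)\in G$ with $b\le m$ satisfies $x=c$ or $y=a$.

These properties are unchanged if we exchange the last two positions of $G$ and also the names $a$ and $c$. So we may assume $a>c$. Then $G$ is a switch with $N$ as above and $U=\{v\mid v>c\}$. ∎

*Proof of Theorems 4 and 5.* We first prove Theorem 4(1)–(3). If no fork is definable, conflicts are bounded by Lemma 3(1). So Part 1 follows from Lemmas 8 and 12. Part 2 follows from Lemmas 9, 12, 14(1) and 15(1). The first half of Part 3 is Lemma 13. For the second half, note that $\forall r.C=\neg\exists r.\neg C$ in a Boolean algebra. Complementing the values of all concepts and reversing all inclusions therefore translates between the two fragments.

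Next we treat Theorem 4(4) and Row 6 together. By Lemma 12(1), we may assume $\rho\otimes v=\rho\wedge v$ for $\rho\in\Lambda$. Let $0\prec a$. The relations
$$(\exists,\forall)[\{(1,0)\}]=\{(\rho,\rho\to0)\mid\rho\in\Lambda\},\qquad\exists[\{(1,a)\}]=\{(\rho,\rho\wedge a)\mid\rho\in\Lambda\}$$
are definable. Applying the second to both components of the first gives $\{(a,0),(0,a)\}$. Hence $\exists[\{(a,a,0),(0,a,a)\}]$ is definable. It is a disjunction on $0\prec a$, and Lemma 11 applies.

Tractability in Rows 1–4 is Lemma 9. Hardness in Rows 1 and 2 follows from Lemmas 16 and 15(2), and hardness in Row 4 from Lemma 14. In Row 5, the triples $(b,b\vee y,y)$ over any covering pair form a disjunction.

In Row 3, suppose that $F$ is not hard. By Lemma 16 and duality, there are a polymorphism $f$ that ignores $1$ and a polymorphism $g$ that ignores $0$. Monotonicity gives $g(v,\dots,w,\dots,v)\ge v$ for all $w$, and $f(v,\dots,w',\dots,v)=v$ for all $w'\ge v$. So $f\star g$ is a near-unanimity polymorphism. ∎

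*Proof of Corollary 6.* Theorems 4 and 5 and duality cover all cases. Only Theorem 4(1) and Rows 1–3 have conditions that are not evidently decidable.

For Theorem 4(1), let $k=1+|V|^3$. Start with $\Gamma$, and repeatedly add $\exists[R]$ for all nonempty $R$ of arity at most $k$ that are pp-definable from the current set. By (F1) this is effective, and it ends with a finite set $\Gamma'$ of definable relations.

If a fork is pp-definable from $\Gamma'$, then $F$ is hard. Otherwise, Lemma 3(1) and (3) show that $\exists[R]$ is $k$-decomposable for every nonempty $R$ that is pp-definable from $\Gamma'$. Its projections to at most $k$ positions belong to $\Gamma'$, so $\exists[R]$ is again pp-definable from $\Gamma'$. Thus every definable relation is pp-definable from $\Gamma'$, and no fork is definable.

For Rows 1 and 2, run two searches in parallel. One looks for a polymorphism as in the condition. The other looks for a definable relation satisfying (S1) and (S2) with sets $N=\{v\mid v\le m\}$ and $U=\{v\mid v>m'\}$. By the proofs of Lemmas 15 and 16, one search succeeds, and this determines the answer. Finally, the condition in Row 3 holds iff the condition in Row 1 and its dual both hold. ∎

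*Proof of Corollary 7.* We apply Row 3. The majority operation is monotone and commutes with all Boolean operators that depend on at most one argument. In every other case, $B$ and the constants generate $\wedge$, $\vee$ or exclusive or [17]. Then negative clauses, positive clauses or parity constraints of every length are pp-definable. By (F3), there is no near-unanimity polymorphism. ∎

## 4 Conclusion

For finite-valued $\mathcal{ALC}$ with truth constants and at least one quantifier, we have shown that TBox satisfiability, ontology satisfiability and subsumption are in P or EXPTIME-complete

- for graded roles over every finite residuated lattice, with arbitrary operators,
- for crisp or serial roles over every finite chain, with arbitrary operators,
- for crisp or serial roles over every finite lattice, if meet or join is an operator.

In each case the border is decidable.

One family of fragments remains unclassified: crisp or serial roles over a lattice that is not a chain, with neither meet nor join among the operators. Within this family, Row 6 of Theorem 5 settles crisp roles with both quantifiers. Lemmas 8 and 10 still hold for the other members, but we do not know whether one of them always applies. The obstacle is that joins need not be attained at a single successor. The definable relations may then fail to be pp-definable from a finite set, which (F4) requires.

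It also remains open what happens without truth constants, with a bounded number of roles, and with acyclic terminologies.
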